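# Reversibility of Modular Additive Noise Models with Arbitrary Modulus and Arbitrary Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive noise model $Y=f(X)+e$ reveals the causal direction unless the same distribution also satisfies a model $X=g(Y)+h$. We ask exactly when this happens for modular variables. For all finite abelian groups and all functions $f$, we give a necessary and sufficient condition when both noises are positive and have a unique mode. Every such reversible model is built from two systems of digits and carries, joined by an isomorphism of weighted Cayley digraphs. The main step is a classification of the gated subsets of a finite abelian group. For a prime modulus we remove all assumptions on the noise and obtain a complete list of five families, two of which come from difference sets and numerical semigroups.

## 1. Introduction

Let $X$ and $Y$ take values in finite abelian groups $G$ and $H$, for instance in $\mathbb Z_m$. Suppose that
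$$Y=f(X)+e,\qquad e\text{ independent of }X. \tag{1}$$
The model is *reversible* if there is a function $g$ such that
$$X=g(Y)+h,\qquad h\text{ independent of }Y. \tag{2}$$
Otherwise the causal direction is *identifiable*. Write $p,q,r,s$ for the laws of $X,e,Y,h$. Reversibility means that the joint law has two factorizations,
$$P(x,y)=p(x)\,q(y-f(x))=r(y)\,s(x-g(y)). \tag{3}$$
We assume throughout that $p(x)>0$ for all $x$.

Reversible models are known to be rare. Suzuki, Inazumi, Washio and Shimizu [11] asked for an exact description of them, and considered an injective $f$ with a prime power modulus. We take up their question without either restriction.

Call a noise *regular* if all its probabilities are positive and the largest is attained only once. Call the model *regularly reversible* if (1) and (2) hold with both noises regular. If $e$ is regular and $X$ has a unique mode, then $P$ is positive with a unique maximum, so any $h$ in (2) is automatically regular.

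The results are:

1. a classification of the gated subsets of a finite abelian group (Theorem 1);
2. a necessary and sufficient condition for regular reversibility, for all $G$, $H$ and $f$ (Theorem 2);
3. the complete list of reversible models with a prime modulus and arbitrary noise (Theorem 3).

Section 2 reviews earlier work. Section 3 gives small examples and the first two theorems, and Section 4 treats prime moduli. Section 5 explains what remains open. The longer proofs are in the appendices.

## 2. Related Works and Discussion

Additive noise was used to orient real variables by Shimizu et al. [10] and Hoyer et al. [5]. Zhang and Hyvärinen [13] listed the smooth reversible cases by solving a differential equation.

Peters, Janzing and Schölkopf [9] introduced the discrete models and characterized reversibility for finitely supported integer variables. For cyclic variables they gave necessary conditions and two kinds of reversible examples: independent variables, and a uniform cause with an affine bijection. Their arXiv version conjectures that the direction is identifiable whenever $f$ is non-constant and $X,Y,e$ are non-degenerate and non-uniform. Example 1 below disproves this. Inazumi et al. [6] studied binary variables. Figueiredo and Oliveira [4] proved generic identifiability when shifts are replaced by arbitrary permutations.

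The closest work is [11]. For a prime power modulus, injective $f$ and positive noise, its Corollary 2 states that the model is reversible exactly when $X$ or $e$ is uniform. The argument there replaces $X$ by $f(X)$. This preserves (2) when $f$ is affine, but not in general, and Example 2 shows that both implications can fail. We know of no earlier classification for non-injective mechanisms in the cyclic model.

We borrow several notions. Gated sets, and their closure under intersection, are familiar in metric spaces [3]. Our distances, however, need not be symmetric or satisfy the triangle inequality. The description of a tiling by the increments of a height function follows Thurston [12]. Theorem 3 uses Apéry sets [1] and theorems of Burnside [2] and Kantor [7]. The proofs of Theorems 1 and 2 use no outside results.

## 3. Analysis on Bi-variate Identifiability

We begin with two small moduli. Functions on $\mathbb Z_m$ are written as lists of values.

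**Example 1 ($m=3$).** Let $p=(1,2,1)/4$, $q=(4,2,1)/7$ and $f=(0,1,1)$. Then
$$P=\frac1{28}\begin{pmatrix}4&2&1\\2&8&4\\1&4&2\end{pmatrix}$$
is symmetric, so the model is reversible. None of $X,Y,e$ is uniform.

**Example 2 ($m=4$).** Let $f=(0,2,1,3)$.

- If $p\propto(1,2,1,2)$ and $q\propto(1,3,1,3)$, every column of $P$ is proportional to $(1,2,3,6)$ or $(3,6,1,2)$. The model is reversible.
- If $p$ is uniform and $q$ has four distinct values, the first two columns are proportional to $(q_0,q_2,q_3,q_1)$ and $(q_1,q_3,q_0,q_2)$. These are not shifts of each other, so the model is not reversible.

A *gauge* on $G$ is a function $S$ with $S(0)=0$ and $S(x)>0$ for $x\ne0$. We absorb the modes of regular noises into $f$ and $g$, so that $q\propto\exp(-Q)$ and $s\propto\exp(-S)$ for gauges $Q$ and $S$.

A nonempty set $B\subseteq G$ is *gated* for $S$ if each $x\in G$ has a point $\rho(x)\in B$, its *gate*, such that
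$$S(x-b)=S(x-\rho x)+S(\rho x-b)\qquad(b\in B). \tag{4}$$
The *stabilizer* of $B$ is the subgroup $\{\kappa:B+\kappa=B\}$.

**Lemma 1.** *In a regularly reversible model, $B=g(H)$ is gated for $S$ with gate $g\circ f$, and $A=f(G)$ is gated for $Q$ with gate $f\circ g$. The maps $f|_B$ and $g|_A$ are mutually inverse.*

Proof. See Appendix A. ∎

We next define the structure that produces gated sets.

**Definition.** A *counter* on $G$ consists of:

- a subgroup $K$ with a gauge $U$;
- $t\ge0$ *dials*, where dial $i$ has $k_i\ge2$ *steps* $d_{ij}\in G$ with *lengths* $\delta_{ij}>0$ for $0\le j<k_i$, and $\kappa_i:=\sum_jd_{ij}$ lies in $K$;
- maps $T:G\to[0,\infty)$ and $\phi:G\to K$, and *carries* $c_{ij}:G\to\{0,1\}$.

With $\lambda_i:=\sum_j\delta_{ij}$, these must satisfy the following for all $x\in G$ and $\kappa\in K$.

- **(C1)** $T^{-1}(0)=K$, $\ \phi(0)=0$, $\ T(x+\kappa)=T(x)$ and $\phi(x+\kappa)=\phi(x)+\kappa$.
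- **(C2)** $T(x+d_{ij})=T(x)+\delta_{ij}-c_{ij}(x)\lambda_i$ and $\phi(x+d_{ij})=\phi(x)+c_{ij}(x)\kappa_i$.
- **(C3)** $c_{ij}(x+d_{i'j'})=c_{ij}(x)$ whenever $i'\ne i$.

The *gauge of the counter* is $S=T+U\circ\phi$.

For example, take $G=\mathbb Z_m$, $K=0$ and $T(x)=x\in\{0,\dots,m-1\}$. Any two or more positive integers with sum $m$ form a dial, and $c_{1j}$ is the usual carry. In general, (C2) makes $T$ the height function of a periodic stepped surface along each dial. A dial with three steps gives a periodic lozenge tiling.

The *state group* $\Gamma$ of a counter consists of the tuples $\gamma=(\kappa;n_1,\dots,n_t)$ with $\kappa\in K$ and $0\le n_i<k_i$. Addition is coordinatewise, except that an overflow of digit $i$ subtracts $k_i$ from that digit and adds $\kappa_i$ to the first entry. Put $\beta_i(n)=\sum_{j<n}d_{ij}$ and $\Delta_i(n)=\sum_{j<n}\delta_{ij}$, and define
$$\beta(\gamma)=\kappa+\sum_i\beta_i(n_i),\quad S^\circ(\gamma)=U(\kappa)+\sum_i\frac{n_i\lambda_i}{k_i},\quad \eta(\gamma)=\sum_i\Big(\Delta_i(n_i)-\frac{n_i\lambda_i}{k_i}\Big).$$

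**Lemma 2.** *For each $x\in G$ and each dial $i$, exactly one index $j=j_i(x)$ satisfies $c_{ij}(x-\beta_i(j+1))=1$. Put*
$$\pi(x)=(\phi(x);j_1(x),\dots,j_t(x)),\qquad \xi(x)=T(x)-\sum_i j_i(x)\lambda_i/k_i .$$
*Then $\pi\circ\beta$ is the identity of $\Gamma$, and*
$$S(x-\beta\gamma)=S^\circ(\pi x-\gamma)+\xi(x)-\eta(\gamma). \tag{5}$$

Proof. See Appendix A. ∎

**Theorem 1 (Classification of gated sets).** *Let $S$ be a gauge on a finite abelian group $G$, and let $0\in B\subseteq G$. Then $B$ is gated if and only if $B=\beta(\Gamma)$ for a counter with gauge $S$. In that case $\rho=\beta\circ\pi$, and the counter can be chosen so that $K$ is the stabilizer of $B$.*

Proof. See Appendix B. ∎

For a counter on $H$ we write $Q,Q^\circ$ in place of $S,S^\circ$, and mark the other objects with primes.

**Theorem 2 (Necessary and sufficient condition for reversibility).** *Let $G,H$ be finite abelian groups, let $f:G\to H$ be arbitrary, and let $q\propto\exp(-Q)$ for a gauge $Q$. The model is regularly reversible if and only if, after adding constants to $X$ and $Y$, there are a counter on $G$, a counter on $H$ with gauge $Q$, and a bijection $\psi:\Gamma\to\Gamma'$ with $\psi(0)=0$, such that*
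$$S^\circ(\gamma_1-\gamma_2)=Q^\circ(\psi\gamma_2-\psi\gamma_1)\qquad(\gamma_1,\gamma_2\in\Gamma), \tag{6}$$
$$f=\beta'\circ\psi\circ\pi,\qquad p(x)\propto\exp\{-\xi(x)-\eta'(\psi\pi x)\}. \tag{7}$$
*A backward model is then given by $g=\beta\circ\psi^{-1}\circ\pi'$ and $s\propto\exp(-S)$. One can take $K$ and $K'$ to be the stabilizers of $g(H)$ and $f(G)$.*

Proof. Assume (6) and (7). Applying (5) on $H$ gives, up to a constant,
$$-\log P(x,y)=\xi(x)+\xi'(y)+Q^\circ(\pi'y-\psi\pi x). \tag{8}$$
By (6), and (5) on $G$, the right side equals $S(x-g(y))+\xi'(y)+\eta(\psi^{-1}\pi'y)$. This proves (3).

Conversely, take $A,B$ from Lemma 1, and translate $X,Y$ so that $0\in B$ and $f(0)=0$. Theorem 1 supplies counters for $B$ and $A$. Put $\psi=\pi'\circ f\circ\beta$. Since $f=f\circ\rho$, we have $f=\beta'\psi\pi$, and likewise $g=\beta\psi^{-1}\pi'$. At $y=\beta'\psi\gamma$, equations (3) and (5) give
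$$-\log p(x)-\xi(x)-\eta'(\psi\pi x)=S^\circ(\pi x-\gamma)-Q^\circ(\psi\gamma-\psi\pi x)+C(\gamma)$$
for some function $C$. The average of the right side over $\gamma$ does not depend on $x$, which proves (7). It follows that $S^\circ(\pi x-\gamma)-Q^\circ(\psi\gamma-\psi\pi x)$ does not depend on $x$. It vanishes at $x=\beta\gamma$, which proves (6). ∎

Condition (6) says that $-\psi$ is an isomorphism between the weighted Cayley digraphs of $(\Gamma,S^\circ)$ and $(\Gamma',Q^\circ)$. If $Q^\circ$ has no ties, then $\psi\gamma_2-\psi\gamma_1$ depends only on $\gamma_2-\gamma_1$, so $\psi$ is a group isomorphism. Every counter occurs in a reversible model: use it on both sides and take $\psi(\gamma)=-\gamma$.

**Corollary 1.** *For any modulus, a model with bijective $f$ and regular $e$ is regularly reversible if and only if $X$ is uniform and $Q(f(x')-f(x))$ depends only on $x-x'$.*

Proof. For necessity, Lemma 1 gives $A=H$ and $B=G$. Thus $K=G$, $K'=H$, there are no dials, and $\psi=f$. For sufficiency, take $g=f^{-1}$ in (3). ∎

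**Corollary 2.** *A counter on $\mathbb Z_m$ has at most as many dials as $m$ has distinct prime factors. Suppose that $H$ is cyclic of prime power order, $f(G)$ has trivial stabilizer, and the model is regularly reversible. Then all $2\times2$ odds ratios of $P$ lie in a set $\{1,\theta,1/\theta\}$.*

Proof. Let $G_i$ be the subgroup of $G/K$ generated by the steps of dial $i$. It is nonzero by (C2). For $a\in G_i$ and $b\in G_{i'}$ with $i\ne i'$, (C2) and (C3) give $T(a+b)=T(a)+T(b)$. Taking $b=-a$ shows that $G_i\cap G_{i'}=0$. In a cyclic group the orders of the $G_i$ are therefore pairwise coprime.

In the second statement, $K'=0$ and there is at most one dial. With no dial, $f$ is constant. With one dial, $Q^\circ(n-n')=(n-n')\lambda/k+\lambda\mathbf 1[n<n']$, and (8) gives the claim. ∎

**Example 3 ($m=6$).** Take $K=\{0,3\}$, $U(3)=\log3$, $T(x)=(x\bmod3)\log2$ and $\phi(x)=3\lfloor x/3\rfloor$, with one dial whose steps are $1,2$. Here $\Gamma\cong\mathbb Z_4$. Using this counter on both sides with $\psi(\gamma)=-\gamma$ gives
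$$f=(0,4,4,3,1,1),\qquad p\propto(1,2,1,1,2,1),\qquad q\propto(12,6,3,4,2,1).$$
One can check directly that $P$ is symmetric.

## 4. Analysis on Prime Moduli

For a prime modulus, regularity turns out to be automatic whenever $X,Y$ are dependent and reversible and $f$ is not bijective. This leads to a list with no assumption on the noise.

Fix integers $0=b_0<\dots<b_k=m$ with $k\ge2$. Call $\Lambda\subseteq\{0,1,2,\dots\}$ *adapted* to $(b_j)$ if it contains $0$ and is closed under adding each gap $b_{j+1}-b_j$. The semigroup generated by the gaps is one example. The *Apéry function* $N(x)$ of $\Lambda$ is its least element congruent to $x$ modulo $m$.

**Theorem 3 (Reversibility for a prime modulus).** *Let $G=H=\mathbb Z_m$ with $m$ prime, and let $q$ be arbitrary. The model is reversible if and only if one of the following holds.*

1. *$f$ is constant or $e$ is uniform.*
2. *$f$ is bijective and $e$ is constant.*
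3. *$f$ is an affine bijection and $X$ is uniform.*
4. *$f$ is bijective, $X$ is uniform, and $q$ takes one value on a set $D$ and another off $D$. Either $|D|=1$, or the translates of $D$ are the hyperplanes of a finite projective space or the blocks of the symmetric $(11,5,2)$ design. In the latter two cases, an automorphism of the design maps $D+f(x)$ to $D+f(x+1)$ for all $x$.*
5. *Up to invertible affine changes of $X$ and $Y$ and a shift of $e$,*
$$f(x)=-a_{j(x)},\qquad p(x)\propto\theta^{N(x)-a_{j(x)}},\qquad q(y)\propto\theta^{N'(y)}.$$
*Here $0<\theta<1$ and $2\le k<m$. The functions $N,N'$ are the Apéry functions of sets adapted to $0=b_0<\dots<b_k=m$ and $0=a_0<\dots<a_k=m$, respectively. The index $j(x)\in\{0,\dots,k-1\}$ minimizes $N(x-b_j)$.*

Proof. See Appendix C. ∎

Example 1 is case 5 with $(b_j)=(0,1,3)$, $(a_j)=(0,2,3)$ and $\theta=1/2$.

## 5. Discussion and Conclusion

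Theorem 2 reduces reversibility with an arbitrary mechanism to two counters and one isomorphism. Corollary 1 shows that every isomorphism of such weighted Cayley digraphs gives a reversible model, so this last ingredient cannot be removed. We have not listed the non-affine isomorphisms that ties may allow. For the isomorphism problem over cyclic groups, see [8].

For composite moduli, we have not classified noises with zeros or several modes. Allowing either brings in all factorizations of the group. Indeed, suppose each element of $G$ is uniquely a sum of an element of $B$ and an element of $D$. Let $f=g$ be the projection onto $B$.

- If $X$ is uniform and $q$ takes one positive value on $D$ and another off $D$, then $P$ is symmetric.
- If $X=Z+h$ and $Y=Z+e$, where $Z\in B$ and $h,e\in D$ are independent, then (1) and (2) hold for any laws of $Z,h,e$.

A complete list beyond regular noise would therefore have to contain a list of all translational tilings of $G$.

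## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $L=-\log P$ and consider
$$L(x,y')+L(x',y)-L(x,y)-L(x',y').$$
By (3), this vanishes if $g(y)=g(y')$. If $y=f(x)$ and $y'=f(x')$ are distinct, it equals $Q(y'-y)+Q(y-y')>0$. So $g|_A$ is injective. By symmetry $f|_B$ is injective, and hence both are bijections.

For a bijection $\chi:B\to A$, the sum $\sum_bL(b,\chi b)$ equals a constant plus $\sum_bQ(\chi b-f(b))$. It also equals a constant plus $\sum_bS(b-g(\chi b))$. Its unique minimizer is thus both $f|_B$ and $(g|_A)^{-1}$.

Let $\rho=g\circ f$. Then $f(\rho x)=f(x)$, so $L(x,y)-L(\rho x,y)$ does not depend on $y$. Hence $S(x-b)-S(\rho x-b)$ is constant on $B$. Evaluating at $b=\rho x$ gives (4). The argument for $A$ is the same. ∎

**Proof of Lemma 2.** By (C2),
$$T(x-\beta_i(j))-T(x-\beta_i(j+1))=\delta_{ij}-\lambda_ic_{ij}(x-\beta_i(j+1)).$$
The left sides sum to zero over $j$, since $\beta_i(k_i)\in K$. So exactly one carry occurs.

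The carries are invariant under $K$ by (C1) and (C2), and under the other dials by (C3). Thus, for $\gamma=(\kappa;n)$,
$$T(x-\beta\gamma)=T(x)-\sum_i\Delta_i(n_i)+\sum_i\lambda_i\mathbf 1[j_i(x)<n_i],$$
$$\phi(x-\beta\gamma)=\phi(x)-\kappa-\sum_i\kappa_i\mathbf 1[j_i(x)<n_i].$$
The second expression is the first entry of $\pi x-\gamma$. The digits of $\pi x-\gamma$ are $j_i(x)-n_i+k_i\mathbf 1[j_i(x)<n_i]$. This proves (5).

Since $T(0)=0$ and $T\ge0$, (C2) forces $c_{ij}(-d_{ij})=1$. Hence $j_i(\beta\gamma)=n_i$. The formula for $\phi$ at $x=\beta\gamma$ then gives $\phi(\beta\gamma)=\kappa$. ∎

## Appendix B. Proof of Theorem 1

Write $|x|=S(x)$. The gate of $x$ is the unique minimizer of $|x-b|$ on $B$. A point $a\in B$ is the gate exactly when $|x-b|-|a-b|$ is constant on $B$. Lemma 2 therefore shows that $\beta(\Gamma)$ is gated with gate $\beta\pi$.

For the converse, we first show that the triangle inequality holds modulo the stabilizer. We then show by induction that a gated set is a grid, and finally read off the counter.

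### B.1. Intersections and the triangle inequality

Translates of gated sets are gated. If $B$ is gated and every point of $B$ has a gate in $C\subseteq B$, then $C$ is gated.

A nonempty intersection of gated sets $B_1,B_2$ is also gated. To see this, replace $x$ alternately by its gates in $B_1$ and $B_2$. Each replacement that moves $x$ lowers all the values $|x-b|$, $b\in B_1\cap B_2$, by the same positive amount. The process therefore stops, and it stops at a gate in $B_1\cap B_2$.

Let $B$ be gated. Call $(v_1,v_2)\in(B-B)\times G$ *bad* if $|v_1+v_2|>|v_1|+|v_2|$.

**Lemma 3.** *If a bad pair minimizes $\mu=|v_1|+|v_2|$, then $v=v_1+v_2$ stabilizes $B$.*

Proof. Call $b\in B$ *marked* if some $c\in B$ has $|c-b|+|b+v-c|\le\mu$. A marked point exists because $v_1\in B-B$.

For such $b,c$, put $b'=\rho(b+v)$ and $z=b+v-b'$. By (4),
$$|b'-b|=|v|-|z|>\mu-|z|\ge|c-b|+|b'-c|.$$
Minimality forces $z=0$. Thus $b+v\in B$, and the elements $w_1=c-b$ and $w_2=b+v-c$ of $B-B$ satisfy $|w_1|+|w_2|=\mu$.

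Let $a\in B$, and suppose $a'=\rho(a+w_1)\ne a$. Then $z'=a+w_1-a'$ has $|z'|=|w_1|-|a'-a|<|w_1|$, so $(w_2,z')$ is not bad. Hence $|a'-a|+|a+v-a'|\le\mu$, and $a$ is marked. The same holds with $w_1,w_2$ exchanged.

An unmarked $a$ therefore has $\rho(a+w_1)=\rho(a+w_2)=a$, and so
$$|a-b|=|w_1|+|a-c|=\mu+|a-b-v|. \tag{9}$$
Since $|v|>\mu$, this fails for $a=b+v$, which is therefore marked. So all the points $b+nv$ are marked. If an unmarked $a$ existed, summing (9) around this cycle would give $\mu=0$, which is impossible. All points are thus marked, and $B+v=B$. ∎

### B.2. Arrows and grids

In B.2 and B.3, we assume that $B$ is gated and
$$|v+x|\le|v|+|x|\qquad(v\in B-B,\ x\in G). \tag{M}$$
Write $v\preceq x$ if $|x|=|v|+|x-v|$. Repeated use of (M) gives:

**(P)** If $v_1,\dots,v_n\in B-B$ and $|x|=\sum|v_i|+|x-\sum v_i|$, then every $v_i\preceq x$.

An *arrow* of $C\subseteq B$ is a pair $(c,c+v)$ of distinct points of $C$ such that no third point $c+w\in C$ has $w\preceq v$. Its *label* is $v$ and its length is $|v|$. Let $\ell_C(c)$ be the set of labels leaving $c$, and put $\ell=\ell_B$.

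A path of arrows from $b$ to $a$ has length at least $|a-b|$. Repeated subdivision produces one of exactly this length, which we call a *geodesic*.

**Lemma 4.** *If $w\in\ell(b)$, then $\ell(b+w)\not\subseteq\ell(b)\setminus\{w\}$.*

Proof. Put $c=b+w$. Choose $z$ with $\rho(c+z)=c$ and $|z|$ maximal. By (4), $|z+w|=|z|+|w|$, so $\rho(c+z+w)\ne c$. The first label $v$ of a geodesic from $c$ to this gate satisfies $v\preceq z+w$, by (P). If $v\in\ell(b)$, then (4) gives $|z+w-v|=|z|+|w-v|$. Hence $v\preceq w$, and so $v=w$. ∎

Call $C$ a *grid* if the labels at each $c\in C$ can be listed without repetition as $d_1(c),\dots,d_t(c)$, with $t$ independent of $c$, so that the maps $\sigma_ic=c+d_i(c)$ satisfy
$$d_i(\sigma_jc)=d_i(c)\qquad(i\ne j).$$
We call $i$ the *color* of the arrow $(c,\sigma_ic)$.

The $\sigma_i$ commute, and reordering the colors of a path changes neither its end nor its length. The image of $\sigma_i$ is closed under all arrows, so it is all of $C$. Thus the $\sigma_i$ generate a transitive abelian permutation group.

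An *$i$-wall* is an orbit of the group generated by the $\sigma_j$ with $j\ne i$. The label $d_i$ is constant on each $i$-wall. By transitivity, any two walls of different colors meet. Consequently a label determines its color.

**Lemma 5.** *Let $C\subseteq B$ be a grid.*

*(a) If $b,c\in C$, $v\in\ell_C(c)$ and $b-v\notin C$, then $|c+v-b|=|v|+|c-b|$.*

*(b) If $C$ is also gated, each $x\in G$ has an* entrance *$b\in C$, meaning that $|c-x|=|c-b|+|b-x|$ for all $c\in C$.*

Proof. (a) Let $v=d_i(c)$, and take a geodesic from $b$ to $\sigma_ic$. If it avoided color $i$, then $\sigma_i^{-1}b$ and $c$ would lie in one $i$-wall, giving $b-v=\sigma_i^{-1}b\in C$. So it uses color $i$. Reordered to end with that color, it passes through $c$.

(b) Let $b\in C$ minimize $|b-x|$, and put $w=b-x$. Given $c\in C$, write $c+w=a+z$, where $a$ is the gate of $c+w$ in $C$. Then
$$|w|=|z|+|a-c|,\qquad |c-x|=|z|+|a-b|.$$
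Each label $v$ on a geodesic from $c$ to $a$ has $v\preceq w$, by (P). Hence $|b-v-x|<|b-x|$, so $b-v\notin C$. Applying (a) at every step gives $|a-b|=|a-c|+|c-b|$, and (b) follows. ∎

### B.3. The induction

**Lemma 6.** *Every gated set $B$ satisfying (M) is a grid.*

Proof. We use induction on the size of $B$. Let $K$ be its stabilizer. If $B$ is a coset of $K$, then $\ell(b)$ does not depend on $b$, and $B$ is a grid.

Otherwise choose $u\in(B-B)\setminus K$ with $|u|$ minimal. We claim that
$$v\in B-B,\ v\preceq u\quad\Longrightarrow\quad v\in\{0,u\}. \tag{10}$$
Indeed, if $v\ne u$, then $|v|<|u|$, so $v\in K$. Then $u-v\in(B-B)\setminus K$, and minimality forces $v=0$.

Put
$$I=B\cap(B-u),\qquad J=I+u,\qquad F=B\setminus J.$$
These are nonempty proper subsets of $B$. The sets $I$ and $J$ are gated, hence grids by induction. By (10), $u\in\ell(c)$ for all $c\in I$.

**Step 1.** *For $a,b\in B$,*
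$$|a+u-b|=|u|+|a-b|\quad\text{unless }a\in I\text{ and }b\in J. \tag{11}$$

If $a\notin I$, then (10) gives $\rho(a+u)=a$, and (11) follows. Now let $a\in I$ and $b\in F$.

Suppose first that $b\in I$. If $a+u\in I$, apply Lemma 5(a) in $I$. If $a+u\notin I$, apply the case already proved to the pair $a+u,\ b+u$.

Suppose next that $b\notin I$, so that $C=I\cup J$ is a proper subset of $B$. We check that $C$ is gated. Let $x\in B\setminus C$, and let $x'$ be its gate in $J$. If $x'\in I$, then (11) for $x$ would show that $x'+u\in J$ is nearer to $x$. So neither $x$ nor $x'$ is in $I$. By (11), $|x-c|-|x'-c|$ then has the same value at $c\in I$ as at $c+u\in J$. It is thus constant on $C$, as required.

By induction and Lemma 5(b), $b$ has an entrance $b_1\in C$. If $b_1\notin J$, then (11) for $a,b_1$ implies (11) for $a,b$.

It remains to exclude $b_1\in J$. Let $\omega$ maximize the gauge on $G$, and put $a_1=\rho(b_1+\omega)$. By (4), $b_1$ maximizes $|a_1-b'|$ over $b'\in B$. If $a_1\notin I$, then (11) shows that $b'=b_1-u$ gives a larger value. If $a_1\in I$, the entrance property shows that $b'=b$ gives a larger value. Both are contradictions, so (11) holds.

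**Step 2: strings.** By (11), subtracting $u$ from a point $x\in J$ lowers every $|x-b|$, $b\in F$, by $|u|$. Hence $B$ is partitioned into *strings* $b,b+u,\dots,b+nu$, whose first points form $F$ and whose last points form $B\setminus I$. The first point of a string is the gate in $F$ of every point on it. So $F$ is gated, and is a grid. Let $d_i,\sigma_i$ refer to this grid, and let $\tau x$ be the entrance of $x$ in $F$.

We need two facts about labels $v\ne u$.

- **(i)** An arrow of $B$ with label $v$ that starts in $I$ ends in $I$. One that ends in $J$ starts in $J$.

  Otherwise (11) gives $u\preceq v$. Then the start plus $u$, or the end minus $u$, subdivides the arrow.

- **(ii)** If $c,c+v\in I$, then the conditions $v\in\ell(c)$ and $v\in\ell(c+u)$ are each equivalent to "$v\in\ell_I(c)$ and $u\not\preceq v$".

  Necessity is clear. For sufficiency, apply (i) to the first arrow of a geodesic from $c$ to $c+v$, and to the last arrow of a geodesic from $c+u$ to $c+u+v$.

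It follows that, for $c\in I$, the labels at $c+u$ other than $u$ are those in $\ell(c)\setminus\{u\}$, together with at most one more. The extra arrow leads into $F$, and so must end at $\tau(c+u)$.

**Step 3: labels at first points.** Let $b\in F$. Say that color $i$ is *blocked* at $b$ if $b\in I$ and $u\preceq d_i(b)$. By (i), every arrow from $b$ with label other than $u$ stays in $F$. Thus $\ell(b)$ consists of the unblocked $d_i(b)$, together with $u$ if $b\in I$.

If $i$ is blocked at $b$, there is a geodesic from $b$ to $\sigma_ib$ through $b+u$ and $\tau(b+u)$. Since $(b,\sigma_ib)$ is an arrow of $F$, this forces $\tau(b+u)=\sigma_ib$. So at most one color is blocked at $b$. There are two cases.

*Case 1: no color is blocked at some $b\in F\cap I$.* By (i), $\sigma_jb\in I$ for each $j$. The colors $i\ne j$ keep their labels, so they are unblocked at $\sigma_jb$. Color $j$ is unblocked there by Lemma 4. By transitivity, $F\subseteq I$ and no color is ever blocked.

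*Case 2: a color is blocked at every $b\in F\cap I$.* If $i$ is blocked at $b$, then (i) shows that it is blocked on the whole $i$-wall of $b$. Walls of different colors meet, so the blocked color is always the same. Denote it by $*$.

In either case, number the colors that are never blocked $1,\dots,t$. Each $b\in F$ has the labels $d_1(b),\dots,d_t(b)$ and exactly one more, which we call $d_0(b)$. It is $u$ if $b\in I$, and $d_*(b)$ otherwise.

**Step 4: labels along strings.** For $1\le j\le t$ and a point $x=b+nu$ on the string of $b\in F$, put $d_j(x)=d_j(b)$. By (i) and (ii), this is a label at $x$, and $\sigma_jx:=\sigma_jb+nu$ lies on the string of $\sigma_jb$. Thus $\sigma_j$ is injective on $B$. It is therefore a permutation, and it preserves $F$ and $I$.

Let $x\in I\cap J$. Suppose an arrow with label $w$ leads from $x$ into $F$. By (i), $x+w\in I$. By (ii), $w,d_1(x),\dots,d_t(x)$ are labels of the grid $I$ at $x$, and they are distinct. So each $d_j(x)$ lies in $\ell_I(x+w)$, and by (ii) in $\ell(x+w)$. Together with $u$, these exhaust the $t+1$ labels at $x+w$. This contradicts Lemma 4. Hence the only further label at $x$ is $d_0(x):=u$.

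Let $x\in J\setminus I$. Lemma 4, applied to the arrow $(x-u,x)$, shows that the extra label $d_0(x):=\tau x-x$ is present.

Every point of $B$ now has exactly the labels $d_0,\dots,d_t$. Put $\sigma_0x=x+d_0(x)$.

**Step 5: the grid identities.** The identities among colors $1,\dots,t$ are inherited from $F$. Those involving color $0$ are immediate at points of $I\cup F$. So let $x\in J\setminus I$, let $b$ be the first point of its string, and let $1\le j\le t$.

We first show that $d_0(\sigma_jx)=d_0(x)$. Write $\tau x+d_j(x)=a+z$, where $a$ is the gate of this point in $B$. Then $|d_j(x)|=|z|+|a-\tau x|$. If $a\in J$, then (11) and (P) would give $u\preceq d_j(b)$, whereas $j$ is unblocked. So $a\in F$, and
$$|d_0(x)|=|z|+|a-\sigma_jx|\ge|z|+|d_0(\sigma_jx)|.$$
Since $\sigma_j$ permutes $J\setminus I$, summing over $x$ forces $z=0$ and $a=\tau\sigma_jx$. This is the desired identity.

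We finally show that $d_j(\tau x)=d_j(b)$.

In Case 1, the maps $\sigma_1,\dots,\sigma_t$ permute the strings transitively, preserving their lengths and $d_0$. Thus $b\mapsto\tau x$ is a translation of $F$ onto itself. It preserves labels, and labels determine colors.

In Case 2, take a geodesic in $B$ from $b$ to $\sigma_*b$. Its labels are all $\preceq d_*(b)$, so none is among $d_1(b),\dots,d_t(b)$. It must therefore follow the string to $x$ and continue to $\tau x$. Since $(b,\sigma_*b)$ is an arrow of $F$, we get $\tau x=\sigma_*b$, and the identity follows. ∎

### B.4. Construction of the counter

Let $B\ni0$ be gated for an arbitrary gauge $S$. Its stabilizer $K=\bigcap_{b\in B}(B-b)$ is gated. Let $\phi$ be the gate map of $K$, and put $T(x)=S(x-\phi x)$ and $U=S|_K$. Then $S=T+U\circ\phi$, and (C1) holds. Minimizing (4) over $b+K$ gives
$$T(x-b)=T(x-\rho x)+T(\rho x-b),\qquad\phi(x-b)=\phi(\rho x-b). \tag{12}$$

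By (12), $B$ is also gated for the gauge $S_\varepsilon=T+\varepsilon\mathbf 1[\phi\ne0]$. Take $\varepsilon>0$ below every positive value of $T$. The sum $v$ of a bad pair for this gauge would have $S_\varepsilon(v)>2\varepsilon$, and so $v\notin K$. By Lemma 3 there is no bad pair. Applying this to $v-\phi v$ and $x-\phi x$ yields
$$T(v+x)+\varepsilon\mathbf 1[\phi(v+x)\ne\phi v+\phi x]\le T(v)+T(x)\qquad(v\in B-B). \tag{13}$$

Thus $B/K$ is gated in $G/K$ for the gauge $T$, and satisfies (M). It has trivial stabilizer, and by Lemma 6 it is a grid.

Suppose that $\prod_i\sigma_i^{n_i}$ is the identity, with all $n_i\ge0$. Then $\sigma_i^{n_i}$ lies in the group generated by the other colors, so it preserves $d_i$. Its displacement $\sum_{j<n_i}d_i(\sigma_i^jb)$ is consequently invariant under all colors, and is therefore constant. The stabilizer is trivial, so this constant is zero. Hence the permutation group is the direct product of the groups $\langle\sigma_i\rangle$. Being transitive and abelian, it acts regularly.

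Let $k_i\ge2$ be the order of $\sigma_i$. Let $d_{ij}\in G$ be the lift of $d_i(\sigma_i^j0)$ with $\phi(d_{ij})=0$, and put $\delta_{ij}=T(d_{ij})$. Then $\kappa_i\in K$, and $\beta:\Gamma\to B$ is a bijection.

A geodesic in $B/K$ uses fewer than $k_i$ arrows of color $i$. By (13), the sum of its lifted labels has $\phi=0$. For $a=\beta(\kappa';n')$ and $b=\beta(\kappa;n)$, it follows that
$$T(a-b)=\sum_i\big(\Delta_i(n_i')-\Delta_i(n_i)+\lambda_i\mathbf 1[n_i'<n_i]\big),$$
$$\phi(a-b)=\kappa'-\kappa-\sum_i\kappa_i\mathbf 1[n_i'<n_i].$$
These formulas remain valid if a digit $n_i$ equals $k_i$.

Take any $x\in G$, let $a=\rho x$, and take any $b\in B$ with $n_i=j$. Comparing $b$ with $b+d_{ij}$ and using (12) gives (C2), with
$$c_{ij}(x-b-d_{ij})=\mathbf 1[n_i'=j].$$
The right side does not depend on the other digits of $b$, which gives (C3). This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 3

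We use two published results.

- **Burnside [2].** A permutation group on $\mathbb Z_m$, $m$ prime, that contains the translations is either 2-transitive or consists of affine maps.
- **Kantor [7].** Consider a symmetric design with $v$ points and block size $k$, where $2\le k<v/2$, whose automorphism group is 2-transitive on points. Then it is a projective space or the $(11,5,2)$ design, or $v=176$, or $v$ is a power of $4$. This result depends on the classification of finite simple groups.

We also use that the $m$ translates of the indicator of a nonempty proper subset of $\mathbb Z_m$ are linearly independent. Indeed, no Fourier coefficient vanishes, because $1+z+\dots+z^{m-1}$ is irreducible over $\mathbb Q$.

**Sufficiency.** Cases 1 and 2 are immediate.

In cases 3 and 4 there is a permutation $\gamma$ with $P(x+1,\gamma y)=P(x,y)$. In case 3 it is a nonzero translation. In case 4 it is nontrivial, and $\gamma^m$ fixes every translate of $D$, hence every point. So $\gamma$ is an $m$-cycle in both cases. All columns of $P$ are then shifts of one column, which gives (3).

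In case 5, each gap $d$ of $(b_j)$ satisfies $N(x+d)\le N(x)+d$ and $N(x)\le N(x+d)+m-d$. Thus $N(x+d)-N(x)\in\{d,d-m\}$. The function $T=N\log(1/\theta)$ therefore defines a counter with $K=0$ and one dial, whose steps are the gaps. Do the same with $N'$ and the gaps of $(a_j)$ in reverse order. With $\psi(j)=-j$, equations (6) and (7) hold.

**Necessity.** Assume (3), and exclude case 1. Then $X,Y$ are dependent, so $s$ is not uniform. Put $A=f(G)$ and $B=\{g(y):r(y)>0\}$.

As $n\to\infty$, the function $(q/\max q)^n$ tends to the indicator of a nonempty proper subset. So the translates of $q^n$ are independent for large $n$, and likewise those of $s^n$. The matrix with entries $P(x,y)^n$ then has rank $|A|$ and also rank $|B|$. Write $k=|A|=|B|\ge2$.

*The case $k<m$.* We show that both noises are regular.

For $b\in B$, the indicator $\mathbf 1[s(x-b)>0]$ is a function of $f(x)$. If $s$ had a zero, these $k$ indicators would be independent. They would span all functions of $f(x)$, including the constant $1$. But the unique expansion of $1$ in the translates uses all $m$ of them. So $s>0$. All rows of $P$ then have the same support, so the support of $q$ has a nonzero period. Hence $q>0$ and $r>0$.

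Put $S=-\log s$. For $b,b'\in B$, the difference $S(x-b)-S(x-b')$ depends only on $f(x)$. Suppose $S$ has a repeated value. All these conditions are homogeneous linear equations with rational coefficients, so they have a non-constant integer solution. After subtracting a constant and dividing by the greatest common divisor, this solution is non-constant modulo $m$. Regard it as a polynomial $R$ over $\mathbb F_m$ of degree $n<m$. The repeated value gives $n\ge2$.

For $1\le j\le\min(n,k-1)$, take the $j$th divided difference of $b\mapsto R(x-b)$ at $j+1$ points of $B$. This is a function of $f(x)$. It is also a polynomial in $x$ of degree exactly $n-j$, since $\binom nj\ne0$ in $\mathbb F_m$.

- If $n\le k$, the choice $j=n-1$ gives an injective function of $x$ that depends only on $f(x)$. This contradicts $k<m$.
- If $n>k$, these $k-1$ polynomials and the constant $1$ span all $\mathbb F_m$-valued functions of $f(x)$. They have degree at most $m-2$, so each sums to zero over $\mathbb F_m$. The indicator of a fiber of $f$ does not, a contradiction.

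Thus $s$ has distinct values. By symmetry so does $q$, and Theorem 2 applies.

The stabilizers are trivial, so by Corollary 2 each counter has exactly one dial, and $\Gamma=\Gamma'=\mathbb Z_k$. Equation (6) forces $\lambda=\lambda'$ and $\psi(j)=-j$.

By (C2), $T$ modulo $\lambda$ is a nonzero homomorphism $\mathbb Z_m\to\mathbb R/\lambda\mathbb Z$. After multiplying $X$ by a unit, $N=mT/\lambda$ is therefore integer-valued, with $N(x)\equiv x\pmod m$. The numbers $m\delta_{1j}/\lambda$ are positive integers with sum $m$, congruent to the steps. Take them as the gaps of $(b_j)$. By (C2), the set $N(G)+\{0,m,2m,\dots\}$ is adapted to $(b_j)$. Treat $Y$ in the same way, listing its gaps in reverse order. With $\theta=\exp(-\lambda/m)$, equation (7) becomes case 5.

*The case $k=m$.* Now $f$ and $g$ are bijections, and $r>0$. The kernels $q(y-f(x))$ and $s(x-g(y))$ are doubly stochastic, so Jensen's inequality gives
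$$\sum_yr(y)^2\le\sum_xp(x)^2\le\sum_yr(y)^2.$$
Equality means that $p\circ f^{-1}$ is constant on every set $y-\operatorname{supp}q$. Unless $e$ is constant, which is case 2, this makes $p$ uniform. Then $r$ is uniform, and $q(y-f(x))=s(x-g(y))$.

Let $\mathcal G$ be the group of permutations of $\mathbb Z_m$ that permute the translates of $q$. It contains the translations. It also contains the $m$-cycle $\gamma(y)=g^{-1}(g(y)+1)$, because
$$q(\gamma y-f(x+1))=q(y-f(x)). \tag{14}$$
If $\mathcal G$ consists of affine maps, then $\gamma$ is a translation. By (14), $f(x+1)-f(x)$ is constant, which is case 3.

Otherwise $\mathcal G$ is 2-transitive, by Burnside's theorem. Let $D$ be a smallest level set of $q$. The indicators of its translates form a basis, so $\mathcal G$ has the same permutation character on points as on translates of $D$. Hence it has exactly two orbits on pairs $(y,D+a)$. The value $q(y-a)$ is constant on each orbit, so $q$ takes two values.

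If $|D|\ge2$, the translates of $D$ form a symmetric design with a 2-transitive group. Since $m$ is prime, Kantor's theorem leaves only projective spaces and the $(11,5,2)$ design. By (14), $\gamma$ is the automorphism required in case 4. ∎
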